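# Random Sparsity Beats Every Width and Every Weight Decay under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments with noisy labels suggest that a wide network with most of its weights removed at random can generalize better than any dense network. The linear theory accompanying these experiments predicts no such gain once weight decay is tuned. We prove that the gain exists and can be almost quadratic in sample complexity. We study global minimizers of the regularized squared loss for fully trained ReLU networks of any fixed depth $L\ge3$, with random masks between hidden layers. First, for polyhedral classes and a polynomial range of model sizes, the optimally regularized excess test loss at width $m$, density $\alpha$ and sample size $n$ is $\alpha m^2/n$, up to a factor $n^{o(1)}$. Second, for every $a>0$ we construct a fixed task on which this loss is $m^{-a}+\alpha m^2/n$. On this task randomly masked networks attain the rate $n^{-a/(a+1)}$, while dense networks of the same depth cannot beat $n^{-a/(a+2)}$, whatever their layer widths and their $\ell_2$ or $\ell_1$ penalty. These exponents hold to any prescribed accuracy. The input layer is always dense, so the advantage does not come from feature selection.

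## 1 Introduction

A common recipe in deep learning is to take a large network and let regularization control its capacity. Xue et al. (2024) showed that label noise can undermine this recipe. They found that the test loss eventually rises with width, which they call the *final ascent*. They also varied the *density*, the fraction of weights that survive a random mask fixed before training. In their experiments, tuning the density achieved a lower loss than tuning weight decay, and the best models were wide and very sparse.

Their theory does not account for the advantage over weight decay. Their Theorem 3.2 treats a three-layer linear network with a masked middle layer, and shows that density $\alpha$ only replaces the ridge parameter $\lambda$ by $\lambda/\alpha$. Once $\lambda$ is tuned, the mask has no effect. This leaves a basic question. Can a mask on the hidden weights, chosen without seeing the data, achieve something that no choice of width and regularization achieves?

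In this work, we answer it for ReLU networks in which every layer is trained. We first identify what label noise costs. When the classes meet at a sharp boundary, each trainable weight adds about $1/n$ to the test loss, even if the penalty is tuned on the test distribution. The upper bound is classical, and our contribution is the lower bound. An accurate network needs a large norm to resolve the boundary. Any penalty that allows this norm also allows the remaining weights to fit the noise. We then show that this fit cannot be harmless.

Furthermore, we construct tasks whose approximation error is governed by the number of *neurons* in every layer. A dense network with $m$ neurons per layer pays for $m^2$ weights. A randomly masked network keeps the neurons and pays for little more than $m$ weights. The two families therefore have different learning-curve exponents, and the dense family can need $n^{2-\tau}$ examples to match what the masked family does with $n$, for any $\tau>0$.

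Our results carry three messages:

- The final ascent, in both width and density, can survive optimal regularization.
- A random mask can do what neither weight decay nor an $\ell_1$ penalty can do.
- Wider but sparser networks can have a better scaling law than dense networks of all widths.

## 2 Related Work

**Model size and regularization.** Optimal ridge regularization removes double descent in several linear settings (Nakkiran et al., 2021), and makes additional features beneficial in random feature regression (Simon et al., 2024). For trained networks, norm-based bounds do not depend on width (Bartlett, 1998; Yang and Zhou, 2024). Ardeshir et al. (2023) show that minimum-norm shallow interpolants learn parities suboptimally. For quadratic two-layer networks, Girardin et al. (2026) predict joint scaling laws in width and regularization, and find that tuning either gives the same rate. We prove a lower bound that grows with the number of weights and holds for every penalty strength.

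**Random sparsity.** Golubeva et al. (2021) observed that widening helps at a fixed parameter count, and Gadhikar et al. (2023) proved expressivity results for random masks. The closest statistical results use a sparse *input* layer and a target aligned with the coordinates. They cover linear targets (Warmuth et al., 2020), sparse parities with sparse initialization (Edelman et al., 2023), and randomly pruned two-layer networks (Yang et al., 2023). Our input layer is dense, our dimension is fixed, and our separation is in the exponent of $n$. On standard compositional smoothness classes, dense networks match the rates of sparse ones (Schmidt-Hieber, 2020; Kohler and Langer, 2021). We know of no earlier rate separation between random hidden masks and dense networks of all widths.

**Memorization and approximation.** Using two hidden layers as a lookup table is standard (Yun et al., 2019). The possibility of storing more than a constant number of bits per weight goes back to Sakurai (1993) and Maass (1994). Manoj and Srebro (2023) study the related tension between compact interpolation and consistency. Lemma A.1 uses the oversized ghost sample of $\varepsilon$-net theory (Komlós et al., 1992). Our task uses repeated folding (Montúfar et al., 2014) so that no layer is redundant, an aim it shares with the depth hierarchy of Safran (2026).

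## 3 Theoretical Analysis of Fully Trained ReLU Networks

We start with a general family of classification problems, on which we determine the cost of label noise. We then add an approximation term and compare sparse and dense models. All proofs are in Appendix A.

### 3.1 Effect of Width and Density: Every Weight Pays for the Noise

A *task* is a distribution of inputs $x\in[-1,1]^d$ together with a clean label $y^*(x)\in\{\pm1\}$. We observe $n$ independent examples $(X_i,Y_i)$, each label flipped independently with a fixed probability $\eta\in(0,1/2)$. Put $\beta=1-2\eta$, so that the regression function is $f^*=\beta y^*$.

Fix a depth $L\ge3$, and let $H=L-1$ and $\phi(t)=\max(t,0)$. The network has hidden widths $p_1,\dots,p_H$ and computes

$$
x^{(1)}=\phi(W_1x+b_1),\qquad x^{(h)}=\phi\big((W_h\odot M_h)x^{(h-1)}+b_h\big)\quad(2\le h\le H),\qquad f_\theta(x)=W_Lx^{(H)}+b_L .
$$

The masks $M_h$ have independent $\mathrm{Bernoulli}(\alpha)$ entries, independent of the data. The network is *dense* if $\alpha=1$, and has *width $m$* if every $p_h=m$. The vector $\theta$ contains all unmasked weights and all biases. Training returns a global minimizer of

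$$
\frac1n\sum_{i=1}^n\big(Y_i-f_\theta(X_i)\big)^2+\lambda\|\theta\|_s^s,\qquad \lambda>0,\quad 1\le s\le2. \tag{1}
$$

Weight decay is the case $s=2$. Let $\bar f_\theta$ be $f_\theta$ clipped to $[-1,1]$, and define

$$
\mathbf{Risk}(\theta)=\mathbb E_x\big(\bar f_\theta(x)-f^*(x)\big)^2 .
$$

This is the excess test loss. It also equals $\beta^2$ times the squared error of $\bar f_\theta/\beta$ on clean labels.

Let $\mathbf{Risk}^*$ be the infimum of the risk over all $\lambda$, all $s$ and all minimizers of (1). Lower bounds on $\mathbf{Risk}^*$ therefore cover every tuning rule. Our upper bounds hold for every minimizer with $s=2$ and one deterministic $\lambda$. Widths and densities may depend on $n$, but the task does not.

**Theorem 3.1.** *Let $x$ have a density on $[-1,1]^d$ bounded above and away from zero. Let the positive class be a finite union of convex polytopes, and let both classes have positive probability. Consider width $m$ and density $\alpha$ with $\alpha m\ge\log^2n$ and $\alpha m^2\le n^{1/(L+1)}$. Then for every $\varepsilon>0$, with probability tending to one,*

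$$
n^{-\varepsilon}\,\frac{\alpha m^2}{n}\ \le\ \mathbf{Risk}^*\ \le\ C\log^2 n\;\frac{\alpha m^2}{n},
$$

*where $C$ depends only on $L$, $\eta$ and the task.*

**The Final Ascent Cannot Be Tuned Away.** The theorem applies to a single halfspace under uniform inputs. Even there, the optimally regularized loss grows quadratically in the width and linearly in the density. In particular, lowering the density is not equivalent to strengthening the penalty.

**Why the Penalty Fails.** A network with risk $\rho$ must have slope of order $1/\rho$ at the class boundary, and hence a large norm. By giving up some accuracy at the boundary, a competitor saves enough norm to fit the noise with its spare weights. The trained network must then fit the noise at least as well as this competitor.

This alone does not imply a large test loss, because noise can be fitted by spikes of negligible measure. However, such harmless fitting lowers the total training error by only $O(1)$ per weight (Lemma A.1). Our competitor lowers it by an arbitrarily large constant per weight (Lemma A.2). The trained network is thus too efficient at memorizing to do so harmlessly.

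### 3.2 Neurons versus Weights: A Joint Scaling Law

A narrow dense network solves the tasks of Theorem 3.1. We now turn to tasks that reward width.

**Theorem 3.2.** *Fix $L\ge3$, $a>0$ and $\varepsilon\in(0,1)$. There is a task, whose inputs have a density in a fixed dimension, such that each of the following holds with probability tending to one.*

*(i) For width $m$ and density $\alpha$ with $\alpha m\ge\max(m^\varepsilon,\log^2n)$ and $\alpha m^2\le n^{1-\varepsilon}$,*

$$
n^{-\varepsilon}\Big(m^{-a}+\frac{\alpha m^2}{n}\Big)\ \le\ \mathbf{Risk}^*\ \le\ n^{\varepsilon}\Big(m^{-a}+\frac{\alpha m^2}{n}\Big).
$$

*(ii) Simultaneously for all widths $p_1,\dots,p_H\ge1$, the dense network satisfies*

$$
\mathbf{Risk}^*\ \ge\ n^{-\frac{a}{a+2}-\varepsilon}.
$$

**No Dense Width Escapes the Bound.** Part (ii) allows unequal layers, the interpolation threshold, and arbitrary overparameterization. For small $\varepsilon$, part (i) with $\alpha=1$ shows that its exponent is sharp.

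**Lower Density Acts Like More Data.** The expression in (i) is minimized at $m\asymp(n/\alpha)^{1/(a+2)}$, where it is of order $(\alpha/n)^{a/(a+2)}$. As the density falls, the best width grows and the best loss drops. This is the pattern that Xue et al. (2024) report, now with $\lambda$ tuned separately for every model. Within the range of (i), density $\alpha$ is worth a factor $1/\alpha$ in sample size.

### 3.3 An Almost Quadratic Advantage for Wider but Sparser Models

For small $\varepsilon$, the density can be lowered to $\alpha=n^{-1/(a+1)+2\varepsilon}$. Up to $O(\varepsilon)$ in the exponents, this gives the following comparison.

| | Width | Number of weights | Test loss |
|---|---|---|---|
| Best dense network | $n^{1/(a+2)}$ | $n^{2/(a+2)}$ | $n^{-a/(a+2)}$ |
| Randomly masked network | $n^{1/(a+1)}$ | $n^{1/(a+1)}$ | $n^{-a/(a+1)}$ |

**Corollary 3.3.** *For every $L\ge3$ and $\tau\in(0,1)$ there are a task and a choice of width, density and weight decay with the following property. With probability tending to one, the randomly masked network trained on $n$ examples has lower risk than every dense depth-$L$ network trained on $\lfloor n^{2-\tau}\rfloor$ examples, for all widths and all penalties in (1).*

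**The Gain Is Not Feature Selection.** With weight decay, both learners are equivariant under rotations of the input. The separation therefore persists when the task is rotated arbitrarily.

## 4 Conclusion and Discussion

Under label noise, the test loss of an optimally regularized ReLU network can have one term that falls with the number of neurons and another that rises with the number of weights. Random masks decouple the two numbers and thereby improve the learning-curve exponent.

Our results concern global minimizers of the squared loss, and do not show that gradient descent finds them. Theorem 3.1 covers natural tasks but a limited range of sizes. The lower bound over all widths uses a constructed, highly nonuniform input distribution, and compares networks of equal depth. Whether it also holds for uniform or Gaussian inputs remains open.

## A Theoretical Results

**Notations.** Constants $c,C>0$ may depend on $L$, $\eta$, the task and the fixed parameters of a statement. They never depend on $n$, the widths or $\alpha$, and $n$ is assumed large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly over the architectures considered.

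Write $p_-=\min_hp_h$ and $p_+=\max_hp_h$, and let

$$N=\alpha\sum_{h=1}^{H-1}p_hp_{h+1}$$

be the expected number of weights between hidden layers. Call an architecture *regular* if $\alpha p_-\ge\log^2n$ and $N\le n$. In that case $\log^2n\le p_h\le N$, and by Chernoff's bound there are w.o.p. at most $CN$ parameters. We divide each hidden layer into a *signal half* of $\lceil p_h/2\rceil$ neurons and a *spare half*.

Put $\xi_i=Y_i-f^*(X_i)$. Given the inputs, these variables are independent and centered, with $|\xi_i|\le2$ and variance $4\eta(1-\eta)$. The *gain* of a function $f=f^*+g$ is

$$G(f)=\sum_i\big[\xi_i^2-(Y_i-f(X_i))^2\big]=\sum_i\big[2\xi_ig(X_i)-g(X_i)^2\big].$$

Clipping cannot decrease the gain. We use two published facts.

- **(F1)** A depth-$L$ ReLU architecture with $D\ge2$ parameters produces at most $(tD)^{C_LD}$ sign patterns on $t$ points. Its pseudo-dimension is $O_L(D\log D)$. These are the growth-function and dimension upper bounds of Bartlett et al. (2019).
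- **(F2)** Let a class of $[-1,1]$-valued functions have pseudo-dimension at most $V\ge1$. With probability at least $1-1/n$, all its members satisfy $\mathbb E(f-f^*)^2\le-2G(f)/n+CV\log n/n$ (Györfi et al., 2002, Theorems 9.4 and 11.4).

### A.1 Harmless Fitting Gains a Constant per Weight

**Lemma A.1.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for a regular architecture, w.o.p. every $\theta$ with $\mathbf{Risk}(\theta)\le Nn^{-1-\varepsilon}$ has $G(f_\theta)\le C_\varepsilon N$.*

*Proof.* Condition on masks with at most $CN$ parameters. Put $g_\theta=\bar f_\theta-f^*$, and let $\mathcal E$ consist of all sets $\{g_\theta>t\}$ and $\{g_\theta<-t\}$ with $t>0$. Within each class, such a set is empty, everything, or obtained by thresholding $f_\theta$. The output bias absorbs the threshold. By (F1), $\mathcal E$ has at most $n^{CN}$ traces on any $n^2$ points. Let $k(E)$ be the number of training inputs in $E$.

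Let $n'=\lceil n^{1+\varepsilon/2}\rceil$ and $k_0=C'N/\varepsilon$ with $C'$ large. We claim that w.o.p.

$$k(E)\le\max\{2n'\,\mathbb P(E),\,k_0\}\qquad\text{for all }E\in\mathcal E. \tag{2}$$

Draw $n'$ further inputs. If $E$ violates (2), then by Markov's inequality it contains at most $k(E)$ of them with probability at least $1/2$. Hence (2) fails with at most twice the probability of the following event: some trace on the pooled sample has size $j\ge k_0$, and at least half of its points are training inputs.

Given the pooled sample, the training inputs form a uniformly random $n$-subset. For a fixed trace, the event therefore has probability at most

$$2^j\Big(\frac n{n+n'}\Big)^{j/2}\le(4n^{-\varepsilon/2})^{j/2}\le n^{-\varepsilon k_0/8}.$$

A union bound over the traces proves (2).

Next, Hoeffding's inequality given the inputs, with a union bound over traces, shows that w.o.p.

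$$\Big|\sum_{X_i\in E}\xi_i\Big|\le\min\Big\{2k(E),\ C\sqrt{k(E)N\log n}\Big\}\qquad\text{for all }E\in\mathcal E. \tag{3}$$

Now let $\mathbf{Risk}(\theta)\le Nn^{-1-\varepsilon}$ and put $t_0=n^{-\varepsilon/4}$. Both sets at level $t$ have probability at most $\mathbf{Risk}(\theta)/t^2$. By (2), each contains at most $CN(1+t_0^2/t^2)$ training inputs. We have

$$\sum_i\xi_ig_\theta(X_i)=\int_0^2\Big(\sum_{g_\theta(X_i)>t}\xi_i-\sum_{g_\theta(X_i)<-t}\xi_i\Big)\,dt .$$

By (3), the integrand is at most $2n$ for $t\le1/n$, at most $CN\sqrt{\log n}\,t_0/t$ for $1/n\le t\le t_0$, and at most $CN$ for $t\ge t_0$. The integral is thus at most $2+CNt_0\log^{3/2}n+CN\le CN$. Finally, $G(f_\theta)\le G(\bar f_\theta)\le2\sum_i\xi_ig_\theta(X_i)$. ∎

### A.2 Spare Weights Gain More than Any Constant

**Lemma A.2.** *Let the coordinate $x_1$ have a density on $[-1,1]$ bounded above and away from zero. For every $B>0$ there are $\delta,C>0$ such that the following holds w.o.p. for a regular architecture with $N\le\delta n$. Some $\theta_u$, supported on the spare halves, computes a function $u$ with*

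$$\sum_i\big[2\xi_iu(X_i)-2u(X_i)^2\big]\ge BN,\qquad \|\theta_u\|_1\le C\big(N+N^{5/2}n^{-1/2}\big).$$

*Proof.* Choose $h$ with $\alpha p_hp_{h+1}\ge N/H$. The fitting takes place in layers $h$ and $h+1$.

*Routing.* Divide each spare half into two nearly equal parts, marked $+$ and $-$. Since $\alpha p_-\ge\log^2n$, w.o.p. every neuron has a neighbor in both parts of each adjacent hidden layer.

Let all spare neurons before layer $h$ carry the value $x_1+1\ge0$, each copying one spare neighbor or reading the input. Then each spare neuron of layer $h$ can compute $\phi(x_1-t)$ for any $t$.

Any linear combination of the spare neurons of layer $h+1$ can be delivered to the output. This is immediate if $h+1=H$. Otherwise, a neuron with coefficient $v$ sends its activation, with weight $|v|$, to one neighbor in the part marked $\operatorname{sign}v$. Later neurons forward their nonnegative value with weight one to one neighbor with the same mark. The output weights are $\pm1$. Apart from the coefficients themselves, routing costs $O(N)$ in $\ell_1$ norm.

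*Open slots.* Let

$$T=\Big\lfloor\frac{\lfloor p_h/2\rfloor}{2\lceil1/\alpha\rceil}\Big\rfloor,\qquad J=\lfloor p_{h+1}/6\rfloor,$$

so that $TJ\asymp N$. Cut $[-1,1]$ into $2T$ intervals of length $1/T$, and call every second one a *column*. For each column endpoint $t$, let $\lceil1/\alpha\rceil$ spare neurons of layer $h$ compute $\phi(x_1-t)$. Form $J$ disjoint triples of spare neurons in layer $h+1$.

Cut each column into $J$ equal *slots*. Slot $j$ of a column is *open* if every neuron of triple $j$ is connected to a copy of each endpoint of that column. Slots are open independently, each with probability at least $(1-e^{-1})^6$. Thus w.o.p. at least $c_0N$ are open, where $c_0>0$ does not depend on $B$.

*One tent per open slot.* For a constant $Q$, cut each slot into $Q$ pieces of length $2w$, where $w=1/(2TJQ)$. The piece centered at $t$ carries the tent $\chi_t(x)=\phi(1-|x_1-t|/w)$. Put $\mu=(nw)^{-1/2}$. We claim that, for any choice of one piece in each open slot, the function $u=\mu\sum_{\text{chosen }t}\chi_t$ is realizable.

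For triple $j$, list from left to right the columns in which slot $j$ is open. On the $i$-th of them set $g_j(x_1)=(-1)^i(x_1-t)$, where $t$ is the chosen center. Interpolate linearly between these columns, and extend by constants outside them. At the two ends of each gap, $g_j$ has the same sign and magnitude in $[w,1/T]$. Hence $|g_j|\ge w$ outside the chosen pieces. Since gaps have length at least $1/T$, all slopes lie in $[-1,1]$.

The knots of $g_j$ are available to all three neurons of the triple. The triple can therefore compute

$$\phi(g_j+w)-2\phi(g_j)+\phi(g_j-w)=\phi(w-|g_j|),$$

which is $w$ times the sum of its chosen tents. We multiply by $\mu/w$ and sum over the triples that have an open slot. All weights and biases entering the triples are at most $2$ in magnitude, and $O(N)$ of them are nonzero. The outgoing coefficients have total magnitude at most $4J\mu/w\le C_QN^{5/2}n^{-1/2}$. This proves the claim and the norm bound.

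*Choosing the tents.* Define the score

$$\Gamma_t=\sum_i\big[2\mu\xi_i\chi_t(X_i)-2\mu^2\chi_t(X_i)^2\big],$$

and choose the piece of largest score in each open slot. The tents do not overlap, so the sum in the lemma equals $\Gamma=\sum_{\text{open slots}}\max_t\Gamma_t$.

Fix a slot. We have $n\mu^2\,\mathbb E\chi_t^2\in[c,C]$ with constants independent of $Q$. The $Q$ sums $\sum_i2\mu\xi_i\chi_t(X_i)$ are therefore centered and uncorrelated, have variances in $[c,C]$, and have summands bounded by $4\mu$. The subtracted sums have mean at most $C$ and variance at most $C\mu^2$.

Consider any sequence of such slots with $Q$ fixed and $\mu\to0$. By the Lindeberg central limit theorem, along a subsequence the scores converge to $Q$ independent Gaussians with means at least $-C$ and variances in $[c,C]$. Their second moments are bounded, so the expected maximum converges as well. The expected maximum of such Gaussians tends to infinity with $Q$, uniformly in their parameters. Hence there are $Q$ and $\mu_0\in(0,1)$ such that $\mathbb E\max_t\Gamma_t\ge(B+1)/c_0$ in every slot whenever $\mu\le\mu_0$. Since $\mu^2\le CQN/n$, a small $\delta$ ensures this.

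Given the masks, we obtain $\mathbb E\Gamma\ge(B+1)N$. Changing one example changes $\Gamma$ by at most $12\mu$, and $n\mu^2\le CQN$. McDiarmid's inequality gives $\Gamma\ge BN$ except with probability $e^{-cN/Q}$. ∎

### A.3 From Gain to Test Loss

**Lemma A.3.** *Consider a regular architecture and $U$ dense depth-$L$ networks with hidden widths at most $q$. Suppose $Uq^H\le p_-/4$ and $q\le\alpha p_-/8$. Then w.o.p. their sum can be computed by the signal halves and the output bias. A summand of width $q'$ contributes at most $(q')^H$ times its own $\ell_1$ norm.*

*Proof.* Duplicate neurons until each has a single outgoing edge. This gives the norm bound, and turns the hidden neurons into a forest with roots in layer $H$. The forest has at most $Uq^H$ vertices per layer, each with at most $q$ children.

Place the roots arbitrarily. Then work downward one vertex at a time, placing its children on unused neighbors in the signal half of the preceding layer. At least $p_-/4$ neurons there are unused, and the mask row of the current vertex has not yet been inspected. By Chernoff's bound it has $q$ unused neighbors, except with probability $e^{-\alpha p_-/32}$. Take a union bound over the vertices, and set all other weights to zero. ∎

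**Lemma A.4.** *Let $x_1$ be as in Lemma A.2. Suppose that, for some $\gamma>0$, all networks satisfy*

$$\mathbf{Risk}(\theta)\ge c\,(1+\|\theta\|_2)^{-L\gamma}. \tag{4}$$

*Consider a regular architecture. Suppose that w.o.p. there is a $\theta_0$, depending only on the masks and supported on the signal halves and the output bias, such that*

$$\|\theta_0\|_1\le B_0,\qquad |f_{\theta_0}|\le C_0\ \text{almost surely},\qquad \mathbb P(f_{\theta_0}\ne f^*)\le\rho .$$

*Here $C_0$ is a constant, while $B_0\ge1$ and $\rho$ may depend on $n$.*

*(a) For $s=2$ and $\lambda=1/(nB_0^2)$, with probability $1-O(1/n)$ every minimizer has risk at most $C(\rho+N\log^2n/n)$.*

*(b) For every $\varepsilon\in(0,1)$ there is a constant $\delta\in(0,1/2)$ such that, if $N\le\delta n$ and $\rho\le C_0N/n$, then w.o.p.*

$$\mathbf{Risk}^*\ge\min\Big\{Nn^{-1-\varepsilon},\ c\,\big(B_0+N+N^{5/2}n^{-1/2}\big)^{-L\gamma}\Big\}.$$

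*Proof.* Put $e=f_{\theta_0}-f^*$. By Chernoff's bound, w.o.p. $e$ is nonzero on at most $2n\rho+N$ training inputs.

(a) Comparing a minimizer $\hat\theta$ with $\theta_0$ in (1) gives

$$-G(\bar f_{\hat\theta})\le-G(f_{\hat\theta})\le-G(f_{\theta_0})+1\le C(n\rho+N).$$

Clipping does not increase pseudo-dimension. By (F1) we may apply (F2) with $V=CN\log n$, which proves the bound.

(b) Let $\theta_1=\theta_0+\theta_u$, with $\theta_u$ from Lemma A.2. The two parts use disjoint neurons, so $f_{\theta_1}=f^*+e+u$. Since $(e+u)^2\le2e^2+2u^2$,

$$G(f_{\theta_1})\ge\sum_i\big[2\xi_iu(X_i)-2u(X_i)^2\big]+\sum_i\big[2\xi_ie(X_i)-2e(X_i)^2\big]\ge(B-C)N,$$

where $C$ does not depend on $B$. Choose $B>C+C_\varepsilon$.

Let $\hat\theta$ minimize (1) for any $\lambda$ and $s$, and suppose $\mathbf{Risk}(\hat\theta)\le Nn^{-1-\varepsilon}$. By Lemma A.1, its training error exceeds that of $\theta_1$. Its penalty must therefore be smaller, so

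$$\|\hat\theta\|_2\le\|\hat\theta\|_s\le\|\theta_1\|_s\le\|\theta_1\|_1 .$$

Now (4) gives the second term of the minimum. None of the events used depends on $\lambda$ or $s$. ∎

### A.4 Proof of Theorem 3.1

Here $N=(H-1)\alpha m^2$, and we may assume $\varepsilon<1$. The hyperplanes defining the polytopes cut the cube into cells of constant label. Two cells with different labels share a facet. Hence some ball is cut by a hyperplane through its center into halves with opposite labels.

The function $\bar f_\theta$ is $\Lambda$-Lipschitz with $\Lambda=(1+\|\theta\|_2)^L$. Take two mirror-image points of the ball within distance $\beta/(2\Lambda)$ of the hyperplane. Their predictions differ by at most $\beta$, while their targets differ by $2\beta$. One of them therefore has error at least $\beta/2$. Integrating over such pairs proves (4) with $\gamma=1$.

For a cell defined by affine inequalities $\psi_1\le0,\dots,\psi_J\le0$, and for any $\Lambda\ge1$, consider

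$$\phi\Big(1-\Lambda\sum_j\phi(\psi_j(x))\Big). \tag{5}$$

It takes values in $[0,1]$, and equals the indicator of the cell unless some $|\psi_j(x)|\le1/\Lambda$. With $\kappa=\Lambda^{1/L}$, it can be written as

$$\kappa^{L-2}\,\phi\Big(\kappa^{2-L}-\kappa\sum_j\phi(\kappa\psi_j(x))\Big).$$

Placing one factor $\kappa$ in each of the last $L-2$ layers gives a network of width $J$ and $\ell_1$ norm at most $C\Lambda^{1/L}$.

Sum (5) over the positive cells, multiply by $2\beta$, and subtract $\beta$. Take $\Lambda=n/N$. By Lemma A.3, this gives a $\theta_0$ as in Lemma A.4, with $\rho=CN/n$ and $B_0=C(n/N)^{1/L}$. Part (a) of that lemma is the upper bound.

Since $N\le Hn^{1/(L+1)}\le Hn^{1/4}$, we have $N+N^{5/2}n^{-1/2}\le CN\le C(n/N)^{1/L}$. Part (b) gives $\mathbf{Risk}^*\ge\min\{Nn^{-1-\varepsilon},\,cN/n\}$, which implies the lower bound. ∎

### A.5 The Task in Theorem 3.2

Set

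$$\nu=\frac{\varepsilon}{4H(1+a)},\qquad k=\Big\lceil\frac{a+2}{\nu}\Big\rceil,\qquad \mathbb B=[-1,1]^k .$$

Call a family of maps $z\mapsto v+\varrho z$ *scattered* if the boxes $v+\varrho\mathbb B$ are disjoint subsets of $\mathbb B$ and no hyperplane meets more than $2^k$ of them. We use one elementary observation. If a hyperplane meets $k+1$ such boxes, their centers lie within $\sqrt k\,\varrho$ of it, and so

$$|\det(v^1-v^0,\dots,v^k-v^0)|\le C_k\varrho. \tag{6}$$

**Splits.** For $K\ge2$, take the $K$ centers $(t,t^2,\dots,t^k)$ with $t=i/(2K)$ and $1\le i\le K$. By Vandermonde's formula, the determinants in (6) are at least $(2K)^{-k^2}$ in magnitude. For $\varrho=K^{-C}$ with $C$ large, the family is therefore scattered and $\varrho\le1/(8K)$. We call it the *$K$-split*.

**Folds.** The next family has many boxes, yet a single small layer inverts all of its maps at once.

**Lemma A.5.** *For every $r\ge2$ there is a scattered family of $r^k$ maps, the $r$-fold, and a map $\Phi:\mathbb R^k\to\mathbb R^k$ with the following properties.*

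1. *$\Phi(S(z))=z$ for every $S$ in the family and every $z\in\mathbb B$.*
2. *If $|z_1|\ge2$, then $|\Phi(z)_1|\ge2$.*
3. *$\Phi$ is computed by one hidden layer of $k(2r+2)$ neurons, with parameters bounded by $r^C$.*

*Proof.* For $l\in[k]$ and $j\in[r]$, let

$$v_l(j)=\frac j{2r}e_l+\frac{g_{l,j}}{20kr},\qquad g_{l,j}\in[0,1]^k .$$

For $\mathbf j\in[r]^k$, use the center $v(\mathbf j)=\sum_lv_l(j_l)$. Then $v(\mathbf j)=V\iota(\mathbf j)$, where $V$ has columns $v_l(j)$ and $\iota(\mathbf j)\in\{0,1\}^{kr}$ concatenates the one-hot codes of $j_1,\dots,j_k$.

If $k+1$ codes are affinely independent, the determinant (6) of their centers is a nonzero polynomial in $g$, of degree at most $k$. The product of all these polynomials has degree at most $D=kr^{k(k+1)}$. It is therefore nonzero at some $g$ with entries in $\{0,1/D,\dots,1\}$. Fix this $g$. The coordinates of all centers are then multiples of $1/(20krD)$, so each of the determinants is at least $(20krD)^{-k}$ in magnitude.

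Take $\varrho=r^{-C}\le1/(20r)$ with $C$ large. By (6), the codes of the boxes that meet a given hyperplane lie in an affine subspace of dimension less than $k$. Such a subspace projects injectively onto fewer than $k$ coordinates, so it contains at most $2^k$ binary vectors.

On box $\mathbf j$, coordinate $l$ is within $1/(10r)$ of $j_l/(2r)$. The boxes are thus disjoint subsets of $\mathbb B$, and the family is scattered.

Let $s_l:\mathbb R\to\mathbb R^k$ equal $v_l(j)$ within distance $1/(10r)$ of $j/(2r)$. Interpolate linearly between these intervals and extend by constants. Put

$$\Phi(z)=\varrho^{-1}\Big(z-\sum_ls_l(z_l)\Big).$$

Property 1 holds by construction. Property 2 holds because every coordinate of $\sum_ls_l$ lies in $[0,1]$. For property 3, each $s_l$ has at most $2r$ knots and slopes $O(r)$, and $z_l=\phi(z_l)-\phi(-z_l)$. ∎

**The distribution.** Let $\zeta$ be uniform on $\{\zeta\in\mathbb B:|\zeta_1|\le1/5\text{ or }|\zeta_1|\ge3/5\}$. For $K\in\{2,4,8,\dots\}$ and $\ell\in[H]$, *component* $(K,\ell)$ is the law of

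$$z=S_0\circ S_1\circ\dots\circ S_H(\zeta),\qquad y^*=+1\ \text{ if and only if }\ |\zeta_1|\le1/5 .$$

Here $S_0(z)=2^{-t}(e_1+z/8)$ with $t=H\log_2K+\ell$. The map $S_\ell$ is uniform in the $K$-split, and the other maps $S_h$, $h\ge1$, are uniform in the $\lceil K^\nu\rceil$-fold. All choices are independent.

The input is $x=(x_1,x_2,x_3,z)\in[-1,1]^{k+3}$. The coordinates $x_1,x_2$ are uniform, and independent of each other and of everything else. The remaining coordinates come from one of two sources, each chosen with probability $1/2$:

- $x_3$ has density proportional to $|x_3|^{\gamma-1}$, $z$ is independently uniform on $[-1,0]^k$, and $y^*=\operatorname{sign}x_3$.
- $x_3$ is uniform on $[-1,-1/2]$, and $(z,y^*)$ is drawn independently from a component $(K,\ell)$ chosen with probability proportional to $K^{-a}$.

The sources and components have disjoint supports, so $y^*$ is a function of $x$. The exponent $\gamma\in(0,1]$ is fixed in Section A.7. The mirror argument of Section A.4, applied to $x_3\mapsto-x_3$ in the first source, proves (4) with this $\gamma$.

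**Lemma A.6.** *Every depth-$L$ network, with arbitrary weights and masks, satisfies*

$$\mathbf{Risk}(\theta)\ge c\,\max\big\{p_-,\,p_+^{1/(a+2)}\big\}^{-a}.$$

*Proof.* Choose $\ell$ with $p_\ell=p_-$. Let $K$ be the least power of two that is at least $2^{k+1}H\max\{p_-,p_+^{1/(a+2)}\}$. In component $(K,\ell)$, the split has $K$ maps and each fold has at least $K^{a+2}$. Thus $S_h$ has at least $2^{k+1}Hp_h$ possible values for every $h\in[H]$.

Fix $x_1,x_2,x_3$, and reveal $S_1,\dots,S_H$ in order. Suppose the first $h-1$ layers are affine in $z$ on the box $S_0\circ\dots\circ S_{h-1}(\mathbb B)$. Each preactivation of layer $h$ is then affine on this box, so it changes sign in at most $2^k$ of the boxes that $S_h$ can select. Therefore layer $h$ is affine on the selected box, except with probability $1/(2H)$.

It follows that, with probability at least $1/2$, $f_\theta$ is affine in $\zeta$. In that case $\bar f_\theta$ is monotone in $\zeta_1$. For $|t|\le1/5$, the targets at $\zeta_1=t-4/5,\ t,\ t+4/5$ are $-\beta,\ \beta,\ -\beta$. A monotone function errs by at least $\beta$ at one of these points. The mean squared error on the component is thus at least $\beta^2/6$, and the component has probability $cK^{-a}$. ∎

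**Lemma A.7.** *There are constants $C_1\ge1$ and $C_2\ge9$, independent of $\gamma$, with the following property. Let $2\le K\le n$ and $\Lambda\ge2$. If a regular architecture satisfies $p_-\ge C_1K^{1+H\nu}$ and $\alpha p_-\ge C_1K^\nu$, then a $\theta_0$ as in Lemma A.4 exists with*

$$\rho=C(K^{-a}+\Lambda^{-\gamma}),\qquad B_0=C\Lambda^{1/L}+n^{C_2}.$$

*Proof.* A *branch* is a component $(K',\ell)$ together with a value of $S_\ell$. For a branch, let $\Psi_\ell=S_\ell^{-1}$, and let every other $\Psi_h$ be the map $\Phi$ of its fold. Let $\omega$ be the trapezoid, made of four ReLUs, that equals $1$ on $[-1/5,1/5]$ and $0$ outside $[-3/5,3/5]$. Define

$$F(z)=\omega\Big(\big(\Psi_H\circ\dots\circ\Psi_1\circ S_0^{-1}(z)\big)_1\Big).$$

On its own branch, $F$ is the indicator of $y^*=+1$.

On all other data, $F$ vanishes. Indeed, for the first source and for other components, the first coordinate of $S_0^{-1}(z)$ has magnitude at least $2$. For another branch of the same component, this becomes true after applying $\Psi_\ell$. Every $\Psi_h$ preserves the property.

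Affine maps can be absorbed into neighboring layers. Hence $F$ has $H$ hidden layers: $H-1$ for the folds and one for $\omega$. When $K'\le K$, its width is $O(K^\nu)$ and its parameters are bounded by $K^C$. There are at most $2HK$ such branches. Put

$$f_{\theta_0}(x)=-\beta+2\beta\,\phi\big(1-\Lambda\phi(-x_3)\big)+2\beta\sum_{\text{branches with }K'\le K}F(z).$$

This function is bounded by $1$ on the data. It equals $f^*$ except on components with $K'>K$, and on the part of the first source where $|x_3|\le1/\Lambda$. Its second term is an instance of (5) with width one. Lemma A.3 completes the proof. ∎

### A.6 Dense Networks Interpolate with Few Weights

Lemma A.4(b) requires $N\le\delta n$. The next lemma covers all larger dense networks that Lemma A.6 does not already exclude.

**Lemma A.8.** *Fix $\delta,\sigma>0$, and consider the task of Section A.5. With probability tending to one, every dense architecture of either kind below interpolates the sample with some $\theta$ satisfying $\|\theta\|_1\le n^9$:*

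*(a) $p_+\ge n$;*

*(b) $n^\sigma\le p_-\le p_+<n$ and $N\ge\delta n$.*

*Proof.* With probability $1-O(1/n)$, any two training inputs differ by at least $n^{-3}$ in $x_1$ and also in $x_2$. We work on this event.

(a) Interpolate the labels piecewise linearly in $x_1$, extending by constants. The resulting function $g$ has $n$ knots, slopes at most $2n^3$, and values in $[-1,1]$. Compute its knots in the widest layer. One neuron per layer carries $x_1+1$ before that layer, and $g+1$ after it.

(b) Choose $h$ such that $p=p_h$ and $q=p_{h+1}$ satisfy $pq\ge\delta n/H$. Earlier layers carry $x_1+1$ and $x_2+1$. We will compute the indicator of $Y_i=+1$, on the sample, as a linear combination of the neurons of layer $h+1$. Later layers carry this indicator, and the output layer maps it to $\pm1$.

Put $b=\lceil52H/\delta\rceil$ and $B=\lfloor q/12\rfloor$. Sort the examples by $x_1$, and group them into *blocks* of $b$ consecutive examples. Group the blocks into *columns* of $B$ consecutive blocks. The last block and column may be incomplete. Cut the range of $x_2$ into $b^3$ equal *rows*.

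*Selectors.* Use two neurons of layer $h$ for a ramp between each pair of consecutive columns, and likewise between consecutive occupied rows. Use one more for $x_1+1$. This takes at most $2\lceil n/(bB)\rceil+2b^3+1\le p$ neurons, because $2n/(bB)\le26n/(bq)\le p/2$. On the sample, they represent any bounded function of the column or of the row, with coefficients $O(n^3)$.

Choose a set $\Sigma$ of rows, and in each column a possibly empty run of consecutive examples. Let $t_-$ and $t_+$ be the first and last value of $x_1$ in the run of the current column, with $t_-=t_+=2$ for an empty run. Let $P=0$ on rows in $\Sigma$ and $P=4$ on other rows. With $\operatorname{step}(t)=\phi(n^3t+1)-\phi(n^3t)$, the expression

$$\operatorname{step}(x_1-t_--P)-\operatorname{step}(x_1-t_+-n^{-3}-P)$$

equals one on the examples that lie both in a chosen run and in a row of $\Sigma$. It is zero on all other examples. This *selector of type $\Sigma$* uses four neurons of layer $h+1$, with parameters $O(n^6)$.

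*Assigning selectors.* Call a block *good* if it is complete and its examples lie in distinct rows. Its *pattern* is the set of rows of its positive examples. The pairs $(x_2,Y)$ are independent of $x_1$, so they remain i.i.d. after sorting. A complete block fails to be good with probability at most $1/(2b)$. Let $\pi_\Sigma$ be the probability that it is good and has pattern $\Sigma$.

Since $B\ge n^\sigma/13$ and $b$ is constant, Hoeffding's inequality shows that w.o.p. every column has:

- at most $B(\pi_\Sigma+2^{-b^3})$ good blocks of each pattern $\Sigma$;
- at most $B/b$ other blocks.

A union bound makes this simultaneous over all $q\in[n^\sigma,n]$.

Use $\lfloor B(\pi_\Sigma+2^{-b^3})\rfloor$ selectors of each type $\Sigma$, which is at most $2B$ in total. In every column, assign the good blocks to distinct selectors of matching type, each block serving as a run. Each selector then marks exactly the positive examples of its block.

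At most $B$ positive examples remain in each column. Mark them one at a time with $B$ further selectors whose type contains all rows. Altogether we use at most $12B\le q$ neurons, and the sum of the selectors is the required indicator. There are $O(n^2)$ parameters, each of size $O(n^6)$. ∎

### A.7 Proofs of Theorem 3.2 and Corollary 3.3

Fix $\gamma\in(0,1]$ with $C_2L\gamma<\min\{\varepsilon,\,a/(a+2)\}$. In Lemma A.7 we always take $\Lambda=(n/N)^{1/\gamma}$, so that $\Lambda^{-\gamma}=N/n$.

Apply Lemma A.4(b) with $\varepsilon/2$ in place of $\varepsilon$. It yields a constant $\delta$ with the following property. If the hypotheses of Lemma A.7 hold, $K^{-a}\le N/n$ and $N\le\delta n$, then w.o.p.

$$\mathbf{Risk}^*\ge\min\big\{Nn^{-1-\varepsilon/2},\ c\,n^{-C_2L\gamma}\big\}. \tag{7}$$

Here we used $N+N^{5/2}n^{-1/2}\le2n^2$ and $(C\Lambda^{1/L})^{-L\gamma}=cN/n$.

**Part (i).** Let $K=(m/C_1)^{1/(1+H\nu)}$. Since $\nu<\varepsilon$ and $m\to\infty$, Lemma A.7 applies. Moreover, $K^{-a}\le Cn^{\varepsilon/4}m^{-a}$. Lemma A.4(a) bounds the risk by

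$$C\big(n^{\varepsilon/4}m^{-a}+N\log^2n/n\big),$$

which proves the upper bound.

Lemma A.6 gives $\mathbf{Risk}^*\ge cm^{-a}$. If $K^{-a}>N/n$, this already implies $\mathbf{Risk}^*\ge cn^{-\varepsilon/4}N/n$. Otherwise (7) applies, and its minimum is the first term because $N/n\le Hn^{-\varepsilon}$. In both cases the lower bound follows.

**Part (ii).** Let $K=n^{1/(a+2)}$. Every dense architecture falls into one of three cases.

1. *$p_+<n$ and $p_-<C_1K^{1+H\nu}$.* Lemma A.6 gives risk at least $cK^{-a(1+H\nu)}\ge cn^{-a/(a+2)-\varepsilon/4}$.

2. *$p_+<n$, $p_-\ge C_1K^{1+H\nu}$ and $N\le\delta n$.* Here $N\ge K^2=nK^{-a}$, so (7) gives $\mathbf{Risk}^*\ge n^{-a/(a+2)-\varepsilon/2}$ w.o.p. There are at most $n^H$ such architectures, so this holds for all of them at once.

3. *$p_+\ge n$, or else $p_-\ge C_1K^{1+H\nu}$ and $N>\delta n$.* Lemma A.8 provides an interpolant with $\ell_1$ norm at most $n^9$. Comparing with it in (1) shows that every minimizer has $\|\hat\theta\|_2\le n^9$. By (4), its risk is at least $cn^{-9L\gamma}\ge n^{-a/(a+2)}$.

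This proves Theorem 3.2. ∎

**Proof of Corollary 3.3.** Choose $a>0$ with $(a+2)/(a+1)>2-\tau$. Then choose $\varepsilon<\min\{a/(a+2),\,1/(2a+2)\}$ so small that

$$(2-\tau)\Big(\frac a{a+2}+\varepsilon\Big)<\frac a{a+1}-3\varepsilon .$$

Take the task of Theorem 3.2, with $\alpha=n^{-1/(a+1)+2\varepsilon}$ and $m=\lceil(n/\alpha)^{1/(a+2)}\rceil$. Then $\alpha m\ge n^\varepsilon\ge m^\varepsilon$ and $\alpha m^2\le4n^{2/(a+2)}\le n^{1-\varepsilon}$.

The upper bound in part (i), which is attained with weight decay, gives the masked network risk at most $n^{-a/(a+1)+3\varepsilon}$. By part (ii), every dense network trained on $\lfloor n^{2-\tau}\rfloor$ examples has risk at least $n^{-(2-\tau)(a/(a+2)+\varepsilon)}$, which is larger. ∎
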